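# Percentiles as Positions: Certified Median Smoothing by Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Median smoothing certifies a regression model by trapping a percentile of its noisy output at a perturbed input between two percentiles at the clean input. The proofs we know of first find a worst-case base function, using a gradient estimate, the Neyman–Pearson lemma, or duality. We give a proof with no optimization step. We choose coordinates in which the position of the input equals the standard score of the percentile. After completing a square, the certificate follows because $e^{-cs}$ and $-e^{cs}$ are nonincreasing in $s$ for $c\ge 0$. A single comparison gives both bounds, under both definitions of a percentile, for every measurable base function.

## 1 Introduction

Randomized smoothing makes a predictor provably robust by aggregating its outputs over Gaussian perturbations of the input. For real-valued outputs, Chiang et al. [2] proposed aggregating by the median, or by another percentile, and used this to certify object detectors. Their guarantees rest on one theorem (their Lemma 1, restated as Lemma 2 in their Appendix B). It says that moving the input by less than $\epsilon$ has no more effect than moving the standard score of the percentile by $\epsilon/\sigma$.

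Their proof reduces this theorem to a nonlinear Lipschitz bound of Salman et al. [11], which carries most of the work. That bound has several derivations. Each one we know of solves an extremal problem over all functions with a given Gaussian mean, and the answer must then be converted into statements about percentiles.

In this paper, we prove the theorem directly from the formula for the Gaussian density. We let the input and the percentile move together, and observe that the gap between the smoothed probability and the moving percentile, suitably rescaled, is monotone. The proof uses no derivative, no threshold or multiplier to be solved for, and no outside lemma. The Lipschitz bound comes out as a by-product.

## 2 Background

We review the existing routes to the certificate, and then the ideas we borrow.

**Certificates for Gaussian smoothing.** The sharp bound on the Gaussian measure of a translated set appears in Li and Kuelbs [9]. Cohen et al. [3] brought it to certified classification with a proof by the Neyman–Pearson lemma. Salman et al. [11] and Levine et al. [8] expressed it as a Lipschitz property. Zhang et al. [13] recovered it by Lagrangian duality, and Levine et al. [7, Appendix A.1] gave a simplified proof by solving a one-dimensional extremal problem. Recent accounts still invoke the Neyman–Pearson lemma [4, 12] or quote the Lipschitz bound [1].

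**Sign-change arguments.** Two classical ideas enter our proof. First, subtracting the indicator of a half-space from any other indicator leaves a function with one sign on each side of the boundary. This observation also drives the Neyman–Pearson lemma [10], which makes [3] and [7] the closest earlier proofs. Second, integration against an exponential family cannot turn one sign change into several. This is the simplest case of variation diminishing, as in Karlin and Rubin [6] and Karlin [5]. We use no theorem from these works.

Neither these ideas nor the certificate are new. Our contribution is the choice of origin that merges the two ideas into one identity, and the comparison that extracts the whole certificate from it.

## 3 Median Smoothing by Monotonicity

Throughout, $f:\mathbb{R}^d\to\mathbb{R}$ is measurable, $G\sim N(0,\sigma^2 I)$ with $\sigma>0$, and $\Phi$ is the standard Gaussian CDF.

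**Definition 1** ([2]). For $p\in(0,1)$, the two *percentile smoothings* of $f$ are

$$
\begin{aligned}
\underline h_p(x)&=\sup\{y\in\mathbb{R}\mid \mathbb{P}[f(x+G)\le y]\le p\},\\
\overline h_p(x)&=\inf\{y\in\mathbb{R}\mid \mathbb{P}[f(x+G)\le y]\ge p\}.
\end{aligned}
$$

Despite the notation, $\overline h_p\le\underline h_p$. The two can differ, for instance when $f$ outputs labels.

**Regression certificates.** The theorem of [2] bounds $h_p(x+\delta)$, where $h_p$ stands for either form. We state it with both forms written out.

**Lemma 1** ([2]). *Let $p\in(0,1)$ and $\epsilon>0$, and put $\underline p=\Phi(\Phi^{-1}(p)-\epsilon/\sigma)$ and $\overline p=\Phi(\Phi^{-1}(p)+\epsilon/\sigma)$. For all $x$ and all $\|\delta\|_2<\epsilon$,*

$$
\underline h_{\underline p}(x)\;\le\;\overline h_p(x+\delta)\;\le\;\underline h_p(x+\delta)\;\le\;\overline h_{\overline p}(x).
$$

The idea is to take $\sigma=1$ and pair the input $se_1$ with the percentile $\Phi(s)$. Then $\mathbb{P}[f(se_1+G)\le y]$ and $\Phi(s)$ are the probabilities that the same noisy point lands in two fixed sets, $\{f\le y\}$ and $\{z_1\ge0\}$. Their difference, multiplied by $e^{s^2/2}$, is an average of nonincreasing functions of $s$. Once it is nonpositive, it stays nonpositive. Appendix A gives the complete proof.

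**Comparison with earlier proofs.** The table lists what each route does, once its citations are unfolded, to compare probabilities at two inputs.

| Route | Steps |
|---|---|
| Lipschitz bound [2, 11] | Differentiate the Gaussian convolution and $\Phi^{-1}$. Maximize a directional derivative over functions with a given mean. Evaluate the maximizer. Integrate the gradient bound. |
| Hypothesis testing [3] | Prove the Neyman–Pearson lemma. Identify the likelihood-ratio level sets. Choose the one with the required mass. Compute its shifted mass. |
| One-dimensional reduction [7] | Choose coordinates. Integrate out $d-1$ of them. Find the minimizing function with a given mean. Evaluate it. |
| Duality [13] | Form a Lagrangian. Minimize over functions. Evaluate the resulting integral. Optimize over the perturbation and the multiplier. |
| This paper | Choose coordinates. Complete the square. Read off monotonicity. |

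The arguments of [3] and [7] are already elementary. The saving over them is that constructing a worst case, proving it optimal, and evaluating it are all replaced by identity (2) below.

The passage to percentiles is also more direct. We never apply $\Phi^{-1}$ to a probability that depends on $f$, and we never evaluate a CDF at its own percentile. Hence atoms and probabilities $0$ or $1$ need no attention. The lower and upper bounds are one inequality with the inputs exchanged.

Moreover, the argument written in [2] concludes with $\overline h_p(x+\delta)\le\overline h_{\overline p}(x)$ and $\underline h_{\underline p}(x)\le\underline h_p(x+\delta)$, which bound each form on one side. Appendix A bounds each form on both sides.

## 4 Conclusion

The median smoothing certificate follows from one identity whose integrand is monotone for every value of the noise. Appendix B records that the same argument covers infinite outputs and mean smoothing, and that the statement cannot be tightened.

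## Broader Impact

This work changes no algorithm or certified radius. A shorter proof may make existing guarantees easier to teach and audit.

## Appendix A: Proof of Lemma 1 – Comparing Percentiles at Two Inputs

For convenience, we repeat the statement.

**Lemma 1.** *Let $p\in(0,1)$ and $\epsilon>0$, and put $\underline p=\Phi(\Phi^{-1}(p)-\epsilon/\sigma)$ and $\overline p=\Phi(\Phi^{-1}(p)+\epsilon/\sigma)$. For all $x$ and all $\|\delta\|_2<\epsilon$,*

$$
\underline h_{\underline p}(x)\;\le\;\overline h_p(x+\delta)\;\le\;\underline h_p(x+\delta)\;\le\;\overline h_{\overline p}(x).
$$

*Proof.* The middle inequality holds because every $y<\overline h_p(x+\delta)$ has $\mathbb{P}[f(x+\delta+G)\le y]<p$, and so $y\le\underline h_p(x+\delta)$. The outer inequalities are the cases $(v,v')=(x,x+\delta)$ and $(v,v')=(x+\delta,x)$, with $b-a=\epsilon/\sigma$, of

$$
\underline h_{\Phi(a)}(v)\le\overline h_{\Phi(b)}(v')\qquad\text{whenever }\|v'-v\|_2<\sigma(b-a).\tag{1}
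$$

To prove (1), rescale, rotate and translate the input space so that $\sigma=1$, $v=ae_1$ and $v'=te_1$, where $a\le t<b$. This is permitted because $G$ is isotropic and $f$ is arbitrary.

Fix $y\in\mathbb{R}$. For any real $s$, the density of $se_1+G$ at $z$ is $e^{sz_1-s^2/2}$ times the density of $G$ at $z$. Since $\Phi(s)=\mathbb{P}[s+G_1\ge0]$, it follows that

$$
e^{s^2/2}\Big(\mathbb{P}[f(se_1+G)\le y]-\Phi(s)\Big)
=\mathbb{E}\Big[\big(\mathbf 1_{f(G)\le y}-\mathbf 1_{G_1\ge0}\big)\,e^{sG_1}\Big].\tag{2}
$$

For each value of $G$, the integrand is one of the functions $0$, $\;e^{-s|G_1|}$ or $-e^{s|G_1|}$. All three are nonincreasing in $s$, so (2) is too. If it is nonpositive at $s=a$, it is therefore nonpositive at $s=t$:

$$
\mathbb{P}[f(v+G)\le y]\le\Phi(a)\quad\Longrightarrow\quad\mathbb{P}[f(v'+G)\le y]\le\Phi(t)<\Phi(b).
$$

Thus every $y$ in the set defining $\underline h_{\Phi(a)}(v)$ is smaller than every $y'$ with $\mathbb{P}[f(v'+G)\le y']\ge\Phi(b)$. Taking the supremum over $y$ and the infimum over $y'$ gives (1). $\square$

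## Appendix B: Scope and Tightness of the Certificate

The proof above does not depend on these remarks.

**Infinite outputs.** The detector of [2] pads missing boxes with the value $\infty$. The proof applies unchanged to $f:\mathbb{R}^d\to[-\infty,\infty]$, with the conventions $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$.

**Mean smoothing.** Let $w:\mathbb{R}^d\to[0,1]$ be measurable, and put $g(x)=\mathbb{E}[w(x+G)]$. Replace $\mathbf 1_{f\le y}$ by $w$ on both sides of (2). The integrand is now a nonnegative multiple of $e^{-s|G_1|}$ or of $-e^{s|G_1|}$, so it is still nonincreasing. Hence

$$
g(v)\le\Phi(a)\quad\Longrightarrow\quad g(v')\le\Phi\big(a+\|v'-v\|_2/\sigma\big).
$$

Unless $w=0$ almost everywhere or $w=1$ almost everywhere, we have $0<g<1$ and may take $a=\Phi^{-1}(g(v))$. Exchanging $v$ and $v'$ then shows that $\sigma\,\Phi^{-1}\circ g$ is $1$-Lipschitz. This is the bound of [11] that [2] takes as its starting point.

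**Tightness.** For $f(z)=z_1$, both forms equal $h_p(x)=x_1+\sigma\Phi^{-1}(p)$. The outer terms of Lemma 1 are then $h_p(x)\pm\epsilon$, and they are approached as $\delta\to\pm\epsilon e_1$.

**The open ball.** The condition $\|\delta\|_2<\epsilon$ cannot be relaxed to $\|\delta\|_2\le\epsilon$ for either form. Take $d=1$, $\sigma=1$, $p=1/2$ and $f=\mathbf 1_{z>0}$. Then

$$
\underline h_{1/2}(0)=1>0=\overline h_{\overline p}(-\epsilon)
\qquad\text{and}\qquad
\overline h_{1/2}(0)=0<1=\underline h_{\underline p}(\epsilon).
$$
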